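# One Correct Pair by Chance: The Threshold for Monotonous and Unbiased Clustering Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering comparison measure is type II biased if it tends to select particular cluster sizes among random candidates. The p-value adjusted Rand Index ($\mathrm{PMI}_2$) was proposed as a measure that is both monotonous and free of this bias. We show that no measure has both properties exactly, and ask how small the bias of a monotonous measure can be. The answer depends on $\lambda$, the expected number of pairs that a candidate joins correctly by chance. For large references in which no cluster holds a fixed share of the pairs, we determine the least possible bias over candidates with $\lambda\ge\lambda_0$ and no giant cluster. It vanishes if and only if $\lambda_0\ge1$. One deterministic measure attains the optimum for all $\lambda_0$, whereas the bias of the $\mathrm{PMI}_2$ vanishes only as $\lambda_0\to\infty$.

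## 1 Introduction

Choosing a clustering algorithm often comes down to scoring several candidates against a reference and keeping the best. Two things are expected of the score. Correcting a mistake should raise it, and candidates that are pure guesses should have equal chances of winning, whatever their cluster sizes.

Gösgens et al. [5] formalized the first requirement as monotonicity. The second is not ensured by the constant baseline of the Adjusted Rand Index [6], as Romano et al. [13, 14] observed. They proposed standardization, but the standardized mutual information is not monotonous [5]. Klede et al. [7] gave a formal definition of this type II bias, introduced the $\mathrm{PMI}_2$, and stated that it meets both requirements.

The two requirements are in fact incompatible (Section 3.1). This raises a question that, to our knowledge, has not been asked: for which candidates can they be reconciled on large datasets, and how much bias must remain otherwise? The question matters most when clusters are many and small, as in entity resolution [2]. If a reference and a random candidate both group $N$ records into pairs, they share about half a pair on average, however large $N$ is.

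We find a threshold at exactly one shared pair, and we compute the least possible bias below it (Theorem 3.6). The lower bound holds for every monotonous measure. It is attained by a p-value that breaks ties using the numbering of the points. We also determine the asymptotic bias of the $\mathrm{PMI}_2$, and show that measures based only on the contingency table cannot improve on it in general.

## 2 Pair counting and monotonicity

Let the reference $A$ and the candidate $B$ be clusterings of $\{1,\dots,N\}$, with cluster sizes $a_i,b_j$ and overlaps $n_{ij}$. The reference has more than one and fewer than $N$ clusters. A *pair of $A$* consists of two points in the same cluster of $A$, and $m_A$ is the number of such pairs. A pair of $B$ is *correct* if it is also a pair of $A$, and *wrong* otherwise. We write

$$T=\sum_{ij}\binom{n_{ij}}2,\qquad W=m_B-T,\qquad p=m_A\Big/\binom N2,\qquad \lambda=p\,m_B .$$

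Thus $T$ counts the correct pairs and $W$ the wrong ones. Throughout, $\sigma$ is a uniformly random permutation, so that $\lambda=\mathbb E[T(A,\sigma B)]$.

**Definition 2.1** (Monotonicity [5]). A clustering $B'\neq B$ is an *improvement* of $B$ if it keeps all correct pairs of $B$ and has no new wrong pairs. A measure $V$ is *monotonous* if $V(A,B')>V(A,B)$ for every improvement.

Gösgens et al. also impose this condition with the arguments exchanged. We keep the reference fixed and do not require symmetry.

For fixed cluster sizes, the Rand Index (RI) is an increasing function of $T$. The measure of [7] is therefore

$$\mathrm{PMI}_2(A,B)=\mathbb E\big[\theta\big(T(A,B)-T(A,\sigma B)\big)\big],$$

where $\theta$ is the step function with $\theta(0)=1/2$. Every pair changed by an improvement is changed to agree with $A$, so $\mathrm{RI}(A,B)-\mathrm{RI}(\sigma A,B)$ cannot decrease for any $\sigma$. Hence the $\mathrm{PMI}_2$ never decreases under improvements [7]. It can stay constant: for $A=123|4|5$, both $123|45$ and $A$ itself score $19/20$.

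## 3 Type II bias

### 3.1 Exact unbiasedness is impossible

A distribution over clusterings is *element-symmetric* if it is a mixture of the laws of clusterings $\sigma B$.

**Definition 3.1** (Type II unbiased [7]). $V$ is *type II unbiased* if $\mathbb E[\theta(V(A,B)-V(A,B'))]=1/2$ for every $A$ and all independent element-symmetric $B,B'$.

**Proposition 3.2.** For $N\ge3$, no measure is both monotonous and type II unbiased.

*Proof of Proposition 3.2.* Let $B'$ consist of singletons, and let $B$ join one random pair. If that pair is correct, $B$ improves $B'$. Otherwise $B'$ improves $B$. The expectation in Definition 3.1 therefore equals $p$, which is below $1/2$ when $m_A=1$. ☐

In particular, the type II part of Proposition 3.1 in [7] does not hold for the $\mathrm{PMI}_2$, as a direct example confirms. For $A=12|34$, a random candidate with sizes $(2,2)$ scores $5/6$ with probability $1/3$, and $1/3$ otherwise. A candidate with sizes $(3,1)$ always scores $1/2$, so it wins two times out of three.

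### 3.2 The least possible bias

Fix $\gamma\in(0,1/2]$. A cluster is *giant* if it has more than $(1-\gamma)N$ points. Let $\mathcal C(\lambda_0)$ be the set of candidates with $\lambda\ge\lambda_0$ and no giant cluster.

**Definition 3.3** (Bias). With $F_B(v)=\mathbb P(V(A,\sigma B)\le v)$, let

$$\mathrm{bias}(V,\lambda_0)=\max_{B,B'\in\mathcal C(\lambda_0)}\ \sup_v\,|F_B(v)-F_{B'}(v)| .$$

This quantity governs the selection experiments of [7, 13], in which the best of several independent random candidates wins. We break ties uniformly.

**Proposition 3.4.** Let $\delta=\mathrm{bias}(V,\lambda_0)$. Among $k$ independent element-symmetric candidates from $\mathcal C(\lambda_0)$, each wins with probability within $(k-1)\delta$ of $1/k$. Conversely, there are three such candidates of which one wins with probability at least $1/3+\delta^3/6$.

The proof is in Appendix A. So the bias tends to zero exactly when selection among any fixed number of candidates becomes fair. Definition 3.1 is the case of two candidates.

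**Definition 3.5** (Diffuse references). A sequence of references with $N\to\infty$ is *diffuse* if $\max_i a_i^2/m_A\to0$.

Balanced references with a growing number of clusters are diffuse, and so are references with bounded cluster sizes and $m_A\to\infty$. Since $m_A\le N\max_i a_i$, every diffuse sequence has $m_A\to\infty$, $p\to0$ and $\max_i a_i=o(N)$.

For $x,s>0$, put $g_x(s)=e^{-s}(1-e^{-xs})$. Its derivative $e^{-s}((1+x)e^{-xs}-1)$ is positive exactly for $s<\log(1+x)/x$. Define

$$\beta(\lambda_0)=\sup_{x>0,\ s\ge\lambda_0}\big[g_x(s)-g_x(\lambda_0)\big]=\sup_{x>0}\int_{\lambda_0}^\infty \big(g_x'(s)\big)_+\,ds. \tag{1}$$

The function $\beta$ is continuous and nonincreasing. Since $\log(1+x)/x$ ranges over $(0,1)$, we have $\beta(\lambda_0)=0$ if and only if $\lambda_0\ge1$.

**Theorem 3.6.** Fix any diffuse sequence of references.

(a) Every monotonous measure $V$ satisfies $\liminf \mathrm{bias}(V,\lambda_0)\ge\beta(\lambda_0)$ for all $\lambda_0>0$.

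(b) There is a deterministic monotonous measure $V$ with $\mathrm{bias}(V,\lambda_0)\to\beta(\lambda_0)$ for all $\lambda_0>0$.

In particular, a monotonous measure can be asymptotically unbiased on $\mathcal C(\lambda_0)$ if and only if $\lambda_0\ge1$.

We prove part (a) in Section 5 and part (b) in Section 6.

## 4 Bias of the $\mathrm{PMI}_2$

### 4.1 Correct pairs under random permutation

We need three facts about $T=T(A,\sigma B)$. They are proved in Appendices B and C. The second is a Poisson limit of a classical kind [1].

**Lemma 4.1.** For $N\ge4$, $\mathrm{Var}[T]\le C(\lambda+\lambda^{3/2})$ with an absolute constant $C$.

**Lemma 4.2.** Let the references be diffuse, and let $\lambda\to\ell\in(0,\infty)$. Then $T$ converges in law to $\mathrm{Poisson}(\ell)$. Moreover, let $D$ be a graph on the points that contains no pair of $A$, has $(x+o(1))m_A$ edges for some $x>0$, and has maximum degree $o(\sqrt{m_A})$. Then $T$ and the number of pairs of $\sigma B$ in $D$ converge jointly to independent Poisson variables with means $\ell$ and $x\ell$.

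**Lemma 4.3.** If neither $A$ nor $B$ has a giant cluster, then $\max_t\mathbb P(T=t)\le C_\gamma\lambda^{-1/4}$.

We write

$$\pi_s(t)=\frac{e^{-s}s^t}{t!},\qquad \Pi_s(t)=\sum_{i\le t}\pi_s(i),\qquad h(s)=\max_t\pi_s(t).$$

Adding an independent variable cannot enlarge the largest atom, so $h$ is nonincreasing. Also $h(s)=O(s^{-1/2})$.

To prove a bound uniformly over $\mathcal C(\lambda_0)$, it suffices to treat sequences of candidates with $\lambda\to\ell\in[\lambda_0,\infty]$, by passing to subsequences.

For lower bounds, we use the candidate $B_{k,b}$ that has $k$ *blocks* of size $b$ and singletons otherwise. For $\kappa>0$, let $b(\kappa)$ be the least $b$ with $p\binom b2\ge\kappa$. For diffuse references,

$$b(\kappa)\to\infty,\qquad b(\kappa)=O(N/\sqrt{m_A})=o(N),\qquad p\binom{b(\kappa)}2\to\kappa. \tag{2}$$

### 4.2 The $\mathrm{PMI}_2$ and other functions of the contingency table

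**Theorem 4.4.** If $A$ has no giant cluster, then $\mathrm{bias}(\mathrm{PMI}_2,\lambda_0)\le C_\gamma\lambda_0^{-1/4}$. For diffuse references, $\mathrm{bias}(\mathrm{PMI}_2,\lambda_0)\to h(\lambda_0)$.

*Proof of Theorem 4.4.* Cut $[0,1]$ into consecutive intervals of lengths $\mathbb P(T=t)$. The $\mathrm{PMI}_2$ is the midpoint of the interval belonging to $T$. Its distribution function is thus within $\frac12\max_t\mathbb P(T=t)$ of the uniform one. Both upper bounds now follow from Lemmas 4.2 and 4.3.

For the lower bound, let $t$ be a mode of $\pi_{\lambda_0}$ and let $s>\lambda_0$. Compare $B=B_{1,b(\lambda_0)}$ with $B'=B_{1,b(s)}$. At $T=t$, the score of $B'$ tends to $(\Pi_s(t-1)+\Pi_s(t))/2$. This is strictly less than the corresponding limit for $B$. For $v$ between the two limits,

$$F_{B'}(v)-F_B(v)\ge\Pi_s(t)-\Pi_{\lambda_0}(t-1)-o(1).$$

Let $s\downarrow\lambda_0$. ☐

Theorem 4.4 explains why the experiments in [7], where $\lambda$ is large, show almost no bias. For bounded $\lambda$, no other function of the contingency table can do better in general.

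**Proposition 4.5.** Let $A$ consist of $N/2$ clusters of size two. Consider the monotonous measures that depend only on the contingency table, up to the order of its rows and columns. Their least asymptotic bias is $h(\lambda_0)$.

*Proof of Proposition 4.5.* The measure $\mathrm{PMI}_2+\mathrm{RI}/N$ is monotonous. Its distribution functions are within $h(\lambda_0)/2+o(1)$ of the uniform one, which gives the upper bound.

Conversely, the table of $\sigma B_{1,b}$ is determined by $b$ and $T$, so its score is some $f_b(T)$. Let $b=b(\lambda_0)$ and $t\le b/2$. A block of $b+1$ points with $t$ correct pairs contains a point whose partner in $A$ lies outside the block. Splitting this point off is an improvement, so $f_{b+1}(t)<f_b(t)$.

For both $B=B_{1,b}$ and $B'=B_{1,b+1}$, the law of $T$ tends to $\mathrm{Poisson}(\lambda_0)$ in total variation. Take $v=f_b(t)$ at a mode $t$ of this law. Then

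$$F_{B'}(v-)\ge F_B(v)-o(1)\ge F_B(v-)+h(\lambda_0)-o(1).\qquad☐$$

## 5 The bias that monotonicity forces

Call a block *clean* if it contains no pair of $A$. Dissolving a clean block into singletons is an improvement. So a candidate must score low as soon as some of its blocks score low together and the others are clean. More blocks give more opportunities for the first event, but make the second less likely. For very low scores, the two effects combine to $\lambda e^{-\lambda}$, which increases up to $\lambda=1$.

The argument is related to that of Bollobás and Thomason for monotone events [3]. We use Finner's inequality [4]: if $f_1,\dots,f_m\ge0$ are functions of independent variables, and each variable enters at most $r$ of them, then $\mathbb E[\prod_i f_i]\le\prod_i\mathbb E[f_i^r]^{1/r}$.

We first treat independent blocks.

**Lemma 5.1.** Let $r<r'$ and $\alpha=r'/r$. Let $Z_1,\dots,Z_{r'}$ be i.i.d., each clean with probability $c>0$. Let *low* be a symmetric property of $r$-tuples that has probability $f$. Let $\mathcal E$ be the event that some $r$ of the variables form a low tuple and all others are clean. Then

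$$\mathbb P(\mathcal E)\ge c^{r'}\varphi(f/c^r),\qquad\text{where } \varphi(y)=1-(1-y)_+^{\alpha}.$$

*Proof of Lemma 5.1.* Let $u_t$ be the probability that $(Z_1,\dots,Z_r)$ is low and has exactly $t$ unclean entries. Then $\sum_t u_t=f$.

For each index set $J$ of size $t$ with $1\le t\le r$, fix an index set $I\supseteq J$ of size $r$. The probability that exactly the entries in $J$ are unclean and that $I$ is low equals $c^{r'-r}u_t/\binom rt$. These events are disjoint, and $\binom{r'}t/\binom rt\ge\alpha$. Together they contribute at least $\alpha c^{r'-r}(f-u_0)$ to $\mathbb P(\mathcal E)$.

Now condition on all entries being clean. They remain i.i.d., and each $r$-tuple is low with probability $u_0/c^r$. Every index lies in $r$ of the $r'$ cyclic intervals of length $r$. By Finner's inequality, the probability that none of these intervals is low is at most $(1-u_0/c^r)^\alpha$. Hence

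$$\mathbb P(\mathcal E)\ge c^{r'}\Big[\varphi(u_0/c^r)+\alpha\,\frac{f-u_0}{c^r}\Big].$$

The claim follows because $\varphi$ is $\alpha$-Lipschitz. ☐

The blocks of a clustering are disjoint, hence not independent. To handle this, let $\mathcal P$ be a uniformly random family of $\lfloor N/b\rfloor$ disjoint sets of size $b=o(N)$. Draw $Z_1,Z_2,\dots$ independently and uniformly from $\mathcal P$. For fixed $k$, the first $k$ draws are distinct with probability $1-o(1)$. Given this, they are distributed as the blocks of $\sigma B_{k,b}$.

**Lemma 5.2.** For fixed $k$ and any functions $\psi=\psi_N$ with values in $[0,1]$, the variance of $\mathbb E[\psi(Z_1,\dots,Z_k)\mid\mathcal P]$ tends to zero.

*Proof of Lemma 5.2.* This variance is the covariance of $\psi(Z_1,\dots,Z_k)$ and $\psi(Z_{k+1},\dots,Z_{2k})$. At a cost of $o(1)$, condition on all $2k$ draws being distinct. The unions $Y,Y'$ of the two groups are then uniformly random disjoint sets of size $kb$, and the groups are independent given $(Y,Y')$.

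The covariance thus equals $\mathrm{Cov}[\bar\psi(Y),\bar\psi(Y')]$ for a function $\bar\psi$ with values in $[0,1]$. Here $(Y,Y')$ is a random edge of a Kneser graph. Its nontrivial eigenvalues have absolute value at most $kb/(N-kb)$ times its degree [12]. So the covariance is at most $kb/(N-kb)=o(1)$. ☐

*Proof of Theorem 3.6(a).* Fix $x>0$ and a rational number $\alpha=r'/r>1$. Let $b=b(\lambda_0/r)$, $B=B_{r,b}$ and $B'=B_{r',b}$. By (2), both candidates lie in $\mathcal C(\lambda_0)$ for large $N$. Choose $v$ with

$$F_B(v-)\le g_x(\lambda_0)\le F_B(v).$$

Call $r$ blocks low if they are distinct and the clustering they define scores at most $v$.

Given $\mathcal P$, let $c$ and $f$ be the probabilities in Lemma 5.1. By Lemma 4.2, a random block is clean with probability $e^{-\lambda_0/r}+o(1)$. By Lemma 5.2, with probability tending to one,

$$c=e^{-\lambda_0/r}+o(1),\qquad f\ge g_x(\lambda_0)-o(1).$$

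If $Z_1,\dots,Z_{r'}$ are distinct and $\mathcal E$ occurs, their clustering has an improvement that scores at most $v$. Its own score is then strictly below $v$. Since $\varphi$ is continuous and nondecreasing, Lemma 5.1 gives

$$F_{B'}(v-)\ge e^{-\alpha\lambda_0}\varphi(1-e^{-x\lambda_0})-o(1)=g_x(\alpha\lambda_0)-o(1).$$

Therefore $\liminf\mathrm{bias}(V,\lambda_0)\ge g_x(\alpha\lambda_0)-g_x(\lambda_0)$. The supremum over $x$ and $\alpha$ is $\beta(\lambda_0)$. ☐

## 6 A measure with the least possible bias

### 6.1 The tie-broken Rand Index

The bias of the $\mathrm{PMI}_2$ comes from ties in $T$. Breaking them with a fresh random number gives an exactly uniform p-value [15], but an improvement can then lose to the clustering it improves. We instead take the tie-breaker from the order of the data, an idea used by Korn for discrete confidence intervals [8]. The difficulty is to do this monotonously.

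List the pairs $y<z$ that $A$ separates by increasing gap $z-y$, and by increasing $y$ within each gap. Let $X$ be the position of the first pair of $B$ in this list, divided by $m_A$. Put $X=\infty$ if $B$ has no wrong pair. An improvement cannot decrease $X$. For $s>0$, $\mu\ge0$ and $x\in[0,\infty]$, define

$$G(s,t,x)=\Pi_s(t-1)+\pi_s(t)(1-e^{-xs}),\qquad \Gamma(\mu,t,x)=\sup_{s>\mu}G(s,t,x).$$

**Definition 6.1** (Tie-broken Rand Index). Let $K\ge1$ and $\mu=pW$. Let $\omega(\mu)$ be $0$ for $\mu\le K/2$, $1$ for $\mu\ge K$, and linear in between. Then

$$\mathrm{TRI}_K=(1-\omega(\mu))\,\Gamma(\mu,T,X)+\omega(\mu)\,\mathrm{PMI}_2+9S,\qquad S=\frac{T-\mu}{\mu+K}. \tag{3}$$

The first term serves candidates with few wrong pairs, and the second serves the rest. The third is negligible for random candidates when $K$ is large. It keeps the transition monotonous.

The counts $T$ and $W$ take $\mathcal O(N)$ time, and so does $X$. The first wrong pair consists of consecutive members of a cluster of $B$, and a sliding window over each cluster of $A$ counts the pairs of $A$ that precede it. By Lemma 6.3 below, $\Gamma$ has a closed form for $\mu\ge1$ and is a one-dimensional maximum otherwise. The $\mathrm{PMI}_2$ is needed only when $\mu>K/2$.

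### 6.2 Proof of monotonicity

**Lemma 6.2.** $\mathrm{TRI}_K$ is monotonous for all $N$, $A$ and $K$.

*Proof of Lemma 6.2.* The function $G$ increases with $x$ and lies between $\Pi_s(t-1)$ and $\Pi_s(t)$. So $\Gamma$ takes values in $[0,1]$, is nondecreasing in $t$ and $x$, and is nonincreasing in $\mu$.

Mark the values after an improvement by primes. We have $T'\ge T$ and $\mu'\le\mu$, at least one of them strictly, and $X'\ge X$. Hence $\Gamma'\ge\Gamma$, $\mathrm{PMI}_2'\ge\mathrm{PMI}_2$ and $\omega'\le\omega$. It follows that

$$\mathrm{TRI}_K'-\mathrm{TRI}_K\ \ge\ (\omega'-\omega)(\mathrm{PMI}_2-\Gamma)+9(S'-S)\ \ge\ (\omega'+9S')-(\omega+9S).$$

The function $\omega+9S$ strictly increases in $T$. It also strictly decreases in $\mu$. Indeed, $-\partial_\mu S=(T+K)/(\mu+K)^2$ is always positive, and it is at least $1/(4K)$ on $[K/2,K]$, where $\omega$ has slope $2/K$. ☐

### 6.3 Proof of optimality

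We will see that $G$ is asymptotically uniform for random candidates. Passing from $G$ to $\Gamma$ costs at most $\beta$.

**Lemma 6.3.** For all $\mu>0$, $t$ and $x$, we have $0\le\Gamma(\mu,t,x)-G(\mu,t,x)\le\beta(\mu)$. Away from zero, $\Gamma$ is Lipschitz in $\mu$, uniformly in $t$ and $x$.

*Proof of Lemma 6.3.* For $x=\infty$, we have $\partial_sG=-\pi_s(t)$. Otherwise

$$\partial_sG(s,t,x)=\pi_s(t)\big[(1+x-t/s)e^{-xs}-1\big].$$

The bracket is at most $(1+x)e^{-xs}-1$, which can be positive only for $s<1$. In that range $\pi_s(t)\le e^{-s}$. Thus $\partial_sG\le(g_x'(s))_+$, and (1) gives the first claim. The second follows from $|\partial_sG|\le3+1/s$. ☐

*Proof of Theorem 3.6(b).* Fix $K$. Take candidates in $\mathcal C(\lambda_0)$ with $\lambda\to\ell\in[\lambda_0,\infty]$, and evaluate all quantities at $\sigma B$.

By Lemma 4.1 and Chebyshev's inequality, $|T-\lambda|\le K^{-1/6}(\lambda+K)$ except with probability $O(K^{-1/6})$. On this event, $\lambda-\mu=pT\le2p(\lambda+K)$, so $|S|\le K^{-1/6}+o(1)$.

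We claim that there is a variable $U$, converging in law to the uniform distribution on $[0,1]$, such that with probability tending to one

$$-h(K/2)-o(1)\le\mathrm{TRI}_K-9S-U\le\beta(\lambda_0)+h(K/2)+o(1). \tag{4}$$

*Case 1.* $\ell<\infty$.

For $x>0$, let $D$ consist of the first $\lfloor xm_A\rfloor$ pairs of the list. When all pairs are sorted by gap, these lie among the first $(1+x)m_A=o(N^2)$. Every gap up to $N/2$ occurs at least $N/2$ times. So the gaps in $D$, and hence its degrees, are $O(1+m_A/N)=o(\sqrt{m_A})$. Lemma 4.2 gives

$$\mathbb P(T=t,\ X>x)\to\pi_\ell(t)e^{-x\ell}.$$

In the limit, $1-e^{-\ell X}$ is uniform and independent of $T$. Therefore $U=G(\ell,T,X)$ is asymptotically uniform.

Since $\mu=\lambda-pT\to\ell$ in probability, Lemma 6.3 places $\Gamma(\mu,T,X)-U$ between $-o(1)$ and $\beta(\lambda_0)+o(1)$. If $\ell\le K/2$, then $\omega(\mu)\to0$. If $\ell>K/2$, then $|\mathrm{PMI}_2-U|\le h(\ell)+o(1)\le h(K/2)+o(1)$. Either way, (4) holds.

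*Case 2.* $\ell=\infty$.

Since $\mathbb E[pT]=p\lambda=o(\lambda)$, we have $\omega(\mu)=1$ with probability tending to one. Take $U=\mathrm{PMI}_2$, which is asymptotically uniform by Lemma 4.3. Again (4) holds.

Let $\Lambda$ be the uniform distribution function. Combining (4) with the bound on $S$, we find $\delta=O(K^{-1/6})$ such that, uniformly in $v$ and $B\in\mathcal C(\lambda_0)$,

$$\Lambda(v)-\beta(\lambda_0)-\delta-o(1)\le F_B(v)\le\Lambda(v)+\delta+o(1).$$

Hence, with an absolute constant $C$,

$$\limsup\ \mathrm{bias}(\mathrm{TRI}_K,\lambda_0)\le\beta(\lambda_0)+CK^{-1/6}. \tag{5}$$

Finally, enumerate the positive rationals. Choose $N_1<N_2<\cdots$ such that, for $N\ge N_K$ and the first $K$ rationals $\lambda_0$, the bias of $\mathrm{TRI}_K$ is at most $\beta(\lambda_0)+2CK^{-1/6}$. Let $V=\mathrm{TRI}_K$ for $N_K\le N<N_{K+1}$. Then $\limsup\mathrm{bias}(V,\lambda_0)\le\beta(\lambda_0)$ for rational $\lambda_0$. This extends to all $\lambda_0>0$, because the bias is nonincreasing in $\lambda_0$ and $\beta$ is continuous. Lemma 6.2 and part (a) complete the proof. ☐

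## 7 Conclusion and outlook

**Table 1:** Asymptotic bias on $\mathcal C(\lambda_0)$ for diffuse references, rounded.

| $\lambda_0$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| $\mathrm{PMI}_2$: $h(\lambda_0)$ | 0.905 | 0.779 | 0.607 | 0.368 | 0.271 | 0.125 |
| Optimum: $\beta(\lambda_0)$ | 0.239 | 0.082 | 0.014 | 0 | 0 | 0 |

Table 1 compares the $\mathrm{PMI}_2$ with the best monotonous measure. For diffuse references, monotonicity and unbiased selection are asymptotically compatible exactly when candidates are expected to get at least one pair right by chance. Below that point, the tie-broken Rand Index has the smallest bias that monotonicity allows.

The optimal measure depends on the numbering of the points, and Proposition 4.5 shows that some information beyond the contingency table is necessary. It also treats reference and candidate differently, and we do not know whether a symmetric measure can match it. Below the threshold, our lower bound forces unfair selection among three candidates. The threshold for fairness between only two candidates may be smaller. Its value remains open, as does the least possible bias for candidates with a giant cluster.

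## Appendix

### A Bias and selection probabilities

*Proof of Proposition 3.4.* Mixtures of the functions $F_B$ are still within $\delta$ of each other. Given all scores, the winning probability of the first candidate lies in $[0,1]$ and is monotone in each score. Replacing the law of one competitor's score by that of the first candidate therefore changes this probability by at most $\delta$. After $k-1$ replacements it equals $1/k$.

For the converse, take $B,B'$ attaining the bias. The scores take finitely many values, so adding sufficiently small independent uniform noise is the same as breaking ties uniformly. The resulting continuous distribution functions $F,H$ satisfy $\sup|F-H|\ge\delta$. Integration by parts gives an identity going back to Lehmann [11]:

$$\int F^2\,dH+\int H^2\,dF=\frac23+\frac12\int(F-H)^2\,d(F+H).$$

The terms on the left are the probabilities that one candidate beats two independent copies of the other. As a function of $F+H\in[0,2]$, the difference $|F-H|$ is 1-Lipschitz, vanishes at both ends and reaches $\delta$. The last integral is thus at least $2\delta^3/3$. So one of the two probabilities is at least $1/3+\delta^3/6$. ☐

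### B Moments of the number of correct pairs

Write $(n)_v=n(n-1)\cdots(n-v+1)$. For $v\ge2$, we have $(n)_v\le(n(n-1))^{v/2}$, and hence

$$\sum_j(b_j)_v\le(2m_B)^{v/2}. \tag{6}$$

The same holds for $A$.

*Proof of Lemma 4.1.* Write $T$ as a sum of indicators over the pairs of $A$. Each has mean $q=m_B/\binom N2$, and their variances sum to at most $\lambda$. By (6), the covariances of pairs that share one point sum to at most

$$\frac{\sum_i(a_i)_3\sum_j(b_j)_3}{(N)_3}=O(\lambda^{3/2}).$$

Two disjoint pairs have covariance at most $q\,m_B/\binom{N-2}2-q^2=O(q^2/N)$. These contribute $O(\lambda^2/N)$, which is $O(\lambda^{3/2})$ because $\lambda\le N^2$. ☐

*Proof of Lemma 4.2.* Let $Y$ count the pairs of $\sigma B$ in $D$. Let $\Delta=o(\sqrt{m_A})$ be the maximum degree of the graph formed by $D$ and the pairs of $A$. For the first assertion, take $D$ empty and $j=0$ below.

The moment $\mathbb E[(T)_i(Y)_j]$ is a sum over ordered tuples of $i$ distinct pairs of $A$ and $j$ distinct edges of $D$. Each term is the probability that all of them are pairs of $\sigma B$.

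Suppose a tuple spans a graph with $v$ vertices and $c$ components. By (6), its probability is at most $(2m_B)^{v/2}/(N)_v=O(m_A^{-v/2})$. There are $O(m_A^c\Delta^{v-2c})$ such tuples. They contribute $O((\Delta/\sqrt{m_A})^{v-2c})$, which tends to zero unless the tuple is a matching.

There are $(x^j+o(1))m_A^{i+j}$ matchings. Since $m_B=\lambda/p\to\infty$, each pair of $B$ meets only $O(\sqrt{m_B})=o(m_B)$ others. Each matching therefore has probability $(1+o(1))(2m_B/N^2)^{i+j}$. Hence $\mathbb E[(T)_i(Y)_j]\to\ell^i(x\ell)^j$, and the method of moments gives the claim. ☐

### C Anticoncentration of the Rand Index

We use Theorem 1.1 of Kwan and Sauermann [9]. It states that if a polynomial of degree at most two in independent fair bits cannot be made constant by fixing $m-1$ of the bits, then it takes each value with probability $O(m^{-1/2})$. The reduction by random swaps follows the treatment of subgraph statistics in [10].

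*Proof of Lemma 4.3.* Constants may depend on $\gamma$, and we may assume that $\lambda$ is large. Note that $\sqrt\lambda\le N$. Call $\tilde B=\sigma B$ *typical* if $T\ge\lambda/2$ and, for all $i,j$, at least $\gamma^2N/2$ points lie outside $A_i\cup\tilde B_j$.

By Lemma 4.1, the first condition fails with probability $O(\lambda^{-1/2})$. The second is automatic if $\min(a_i,b_j)\le\gamma N/2$. For each of the at most $4/\gamma^2$ other index pairs, the number of outside points is hypergeometric with mean at least $\gamma^2N$ and variance at most $N$. By Chebyshev's inequality, $\tilde B$ is typical except with probability $O(\lambda^{-1/2})$.

Fix a typical $\tilde B$, and let $\nu=\lfloor\gamma^2\sqrt\lambda/16\rfloor$. Since $\binom n2\le3\lfloor n/2\rfloor^2$, there is a family of

$$\sum_{ij}\lfloor n_{ij}/2\rfloor\ge\sqrt{\lambda/6}\ge3\nu$$

disjoint correct pairs.

Let $\mathcal M$ be a uniformly random matching of the points with $\lfloor N/2\rfloor$ edges, independent of $\sigma$. We expose part of it in $\nu$ steps. In each step, take a pair $\{y,y'\}\subseteq A_i\cap\tilde B_j$ of the family with both points unexposed, and reveal their partners $z,z'$. A step touches at most three pairs of the family, so this is always possible.

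Call the step *good* if both partners exist and lie outside $A_i\cup\tilde B_j$. At most $4\nu\le\gamma^2N/4$ points are ever exposed. So each step is good with conditional probability at least $(\gamma^2/4)^2$. Except with probability $O(1/\nu)$, at least $m=\lceil\gamma^4\nu/32\rceil$ steps are good.

Now swap the endpoints of each $e\in\mathcal M$ according to an independent fair bit $\xi_e\in\{0,1\}$, and call the resulting permutation $\tau$. Then $\tau\sigma$ is uniform. Given $\sigma$ and $\mathcal M$, the count $T(A,\tau\tilde B)$ is a multilinear polynomial of degree at most two in the bits, because each pair of points depends on at most two of them.

Let $\mathsf a_{uv}$ and $\mathsf b_{uv}$ indicate the pairs of $A$ and $\tilde B$. For $e=\{y,z\}$ and $e'=\{y',z'\}$, the coefficient of $\xi_e\xi_{e'}$ is

$$(\mathsf a_{yy'}-\mathsf a_{yz'}-\mathsf a_{zy'}+\mathsf a_{zz'})(\mathsf b_{yy'}-\mathsf b_{yz'}-\mathsf b_{zy'}+\mathsf b_{zz'}).$$

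For a good step, this equals $(1+\mathsf a_{zz'})(1+\mathsf b_{zz'})\ne0$. The good steps thus give $m$ quadratic terms in disjoint variables, and fixing $m-1$ bits leaves one of them intact. By [9], each value has conditional probability $O(m^{-1/2})=O(\lambda^{-1/4})$. The exceptional events add only $O(\lambda^{-1/2})$. ☐
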